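# Which Activation Functions Are $L^\infty$ Learnable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An activation function $\sigma$ defines a random feature kernel on the sphere $\mathbb S^{d-1}$ for every $d$. We determine when the unit ball of its reproducing kernel Hilbert space (RKHS) can be learned to $L^\infty$ accuracy $\epsilon$ from $\mathrm{poly}(d,1/\epsilon)$ noisy samples. This happens if and only if $\sigma$ is real analytic on $(-1,1)$, with derivative bounds that deteriorate at most polynomially at the endpoints. Infinite differentiability is not enough.

We also find the exact exponents. We describe explicit domains $\Omega_\beta$, $0<\beta<1$, that grow from $(-1,1)$ to the unit disc, and let $\beta(\sigma)$ measure how far into this family $\sigma$ continues holomorphically. The optimal dimension-independent exponent of eigenvalue decay is $1+\beta(\sigma)$, and the optimal exponent of $1/\epsilon$ in the sample complexity is $2+2/\beta(\sigma)$. For $\tanh(rt)$, the latter equals $4$ exactly when $r\le\pi/2$, and it grows linearly as $r\to\infty$. The main tool is an analogue of Bernstein's theorem on polynomial approximation that is uniform in the degree and the dimension.

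## 1 Introduction

An error bound in the $L^\infty$ norm holds for every test distribution, so it is the relevant guarantee when inputs may be shifted or chosen by an adversary. In high dimension it can be far more expensive than an $L^2$ bound. Chen, Long and Wu [CLW23a] related its cost in an RKHS to the spectrum of the kernel. For dot-product kernels, polynomially many samples suffice when the eigenvalues decay like $j^{-1-\beta}$ with $\beta>0$ independent of the dimension. Their main examples are the kernels
$$
K_d(x,x')=\int_{\mathbb S^{d-1}}\sigma(v^\top x)\,\sigma(v^\top x')\,d\tau_{d-1}(v),\tag{1}
$$
where $\tau_{d-1}$ is the uniform distribution. They showed that learning is polynomial if $|\sigma^{(m)}|\le C\,m!$ on $[-1,1]$ for all $m$, and that it suffers from the curse of dimensionality for powers of the ReLU.

Many activations belong to neither class. They include $\tanh(2t)$ and every infinitely differentiable function that is not analytic. Since the single function $\sigma$ generates the kernels (1) in all dimensions, one may ask: *which property of $\sigma$ is equivalent to the existence of a dimension-independent $\beta$, and how is the best $\beta$ read off from $\sigma$?*

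**Our contribution.** We answer both questions for every bounded measurable activation.

- We characterize polynomial $L^\infty$ learnability by a quantitative form of real analyticity on the open interval (Theorem 1).
- We construct an explicit function $\omega$ on the complex plane whose sublevel sets determine the best exponent $\beta(\sigma)$. Informally, $\beta(\sigma)$ is the smallest value of $\omega$ at a singularity of $\sigma$. The same number gives the exact decay exponent of the Kolmogorov widths of two-layer networks (Theorem 2).
- We show that the optimal exponent of $1/\epsilon$ in the sample complexity is $2+2/\beta(\sigma)$. If no dependence on $d$ is allowed, it is $\max\{2+2/\beta(\sigma),\,4+2/k_0\}$, where $k_0\ge1$ is the order of the first nonvanishing derivative of $\sigma$ at $0$ (Theorem 3).

### 1.1 Related Work

Spectral bounds for uniform approximation in an RKHS appear in [KWW08]. Statistical versions were proved in [CLW23a] and sharpened in [CLW23b]. These results take the eigenvalue decay as their input.

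The work closest to our problem is that of Wu and Long [WL22]. They proved the sufficient condition $|\sigma^{(m)}|\le C\,m!$, the lower bounds for powers of the ReLU, and a decay exponent $r^{-2}$ for $\arctan(rt)$ with large $r$. Their lower bounds for smooth activations let the scale $r$ grow with $d$. Earlier, polynomial approximation of sigmoidal functions was used to obtain learning guarantees in [SSS11, LSS14].

In a fixed dimension, the effect of the activation on the spectrum has been studied in detail. See [BB21, HS25] for finite smoothness, and [LMX26] for analytic activations, where the nearest poles determine a geometric rate. Such results do not determine $\beta(\sigma)$, which depends on harmonics of degree proportional to $d$.

Our tools come from weighted potential theory [MS85, ST97]. The function $G_\theta$ below is, up to normalization, the weighted Green function of a Jacobi weight, written as an average of Green functions of intervals as in [KVA99]. Constructing polynomial approximants by solving a $\bar\partial$-equation is also a known method; see [Lev06] for Bernstein–Walsh theory and [Sno24] for weighted versions. What we add is a direct and a converse theorem that are uniform over all ratios of degree to dimension, together with the resulting domains $\Omega_\beta$.

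## 2 Preliminaries

**Notations.** Throughout, $\sigma:[-1,1]\to\mathbb R$ is bounded and measurable, and activations that agree almost everywhere are identified. We assume that $\sigma$ is not a polynomial, since otherwise the RKHS has dimension polynomial in $d$. The positive constants $C,c$ may change from line to line. They may depend on $\sigma$, the noise level, and any exponent or degree that has been declared fixed, but on nothing else. Complex numbers are written $z=t+iy$.

**Legendre polynomials and spherical harmonics.** We use the following standard facts [AH12]. Let $w_d$ be the law of $v_1$ for $v\sim\tau_{d-1}$. Its density is $c_d(1-t^2)^{(d-3)/2}$, with $1/2\le c_d\le\sqrt d$ for $d\ge3$. Let $N(d,k)$ be the dimension of the space of spherical harmonics of degree $k$, and put $M(d,k)=\sum_{j\le k}N(d,j)$.

The Legendre polynomials satisfy $|P_{k,d}|\le P_{k,d}(1)=1$ on $[-1,1]$, and $p_{k,d}=\sqrt{N(d,k)}\,P_{k,d}$ form an orthonormal basis of $L^2(w_d)$. For $d\ge3$,
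$$
N(d,k)=\frac{2k+d-2}{d-2}\binom{k+d-3}{k},\qquad P_{k,d}(t)=\int\big(t+is\sqrt{1-t^2}\big)^k\,dw_{d-1}(s).\tag{2}
$$

The growth of the multiplicities is described by
$$
H(\theta)=\int_0^\theta\log(1+1/s)\,ds=(1+\theta)\log(1+\theta)-\theta\log\theta .
$$
This function is increasing and concave, and
$$
\max\{\log(1+\theta),\ \theta\log(1/\theta)\}\le H(\theta)\le\min\{1+\log(1+\theta),\ 2\sqrt\theta\}.\tag{3}
$$
Write $\nu=d-3$. The entropy bound $\binom{k+\nu}k\le e^{\nu H(k/\nu)}\le(k+\nu+1)\binom{k+\nu}k$ and elementary binomial estimates give three facts.

- **(N1)** For $d\ge4$, the numbers $N(d,k)$, $M(d,k)$, $M(d,k+1)$ and $e^{\nu H(k/\nu)}$ agree up to factors $(k+d)^{C}$, with $C$ absolute.
- **(N2)** For every $\eta>0$ there is an $L$ such that $k+d\le N(d,k)^\eta$ whenever $k,d\ge L$.
- **(N3)** If $\min\{k,d\}\le L$, then $M(d,k)\le\binom{k+d}{k}\le(k+d)^L$.

**Random feature kernels.** Let $\mathcal H_d$ be the RKHS of (1). By the Funk–Hecke formula, the harmonics of degree $k$ are eigenfunctions of $K_d$ with eigenvalue $\lambda_{k,d}=\langle\sigma,P_{k,d}\rangle_{w_d}^2$. Put
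$$
\alpha_{k,d}=N(d,k)\lambda_{k,d}=\langle\sigma,p_{k,d}\rangle^2_{w_d},\qquad
E_{k,d}^2=\sum_{j>k}\alpha_{j,d}=\min_{\deg q\le k}\|\sigma-q\|_{w_d}^2 .
$$
Let $\mu_{1,d}\ge\mu_{2,d}\ge\cdots$ be the eigenvalues repeated according to multiplicity, and let $\Lambda_d(m)=\sum_{j>m}\mu_{j,d}$. Finally, let
$$
W_d(m)=\inf_{\dim V\le m}\ \sup_{v\in\mathbb S^{d-1}}\ \inf_{h\in V}\|\sigma(v^\top\cdot)-h\|_{\tau_{d-1}}^2 .
$$
By convexity, this is the squared Kolmogorov width of the two-layer networks $\sum_ja_j\sigma(v_j^\top\cdot)$ with $\sum_j|a_j|\le1$. It satisfies $W_d(m)\ge\Lambda_d(m)$ [WL22, Proposition 1].

### 2.1 The Domains $\Omega_\beta$

Let $g(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$. Equivalently, $2\cosh g(z)=|z-1|+|z+1|$. Define
$$
a(s)=\sqrt{1-(1+2s)^{-2}},\qquad G_\theta(z)=2\int_0^\theta g\Big(\frac z{a(s)}\Big)ds,\qquad
\omega(z)=\inf_{\theta>0}\frac{G_\theta(z)}{H(\theta)} .
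$$
The parameter $\theta$ stands for the ratio of degree to dimension. Since $2g(1/a(s))=\log(1+1/s)$, we have $G_\theta(\pm1)=H(\theta)$. For $0<\beta<1$, put
$$
\Omega_\beta=\{z\in\mathbb C:\ \omega(z)<\beta\}.
$$
Proposition 6 shows that $\Omega_\beta$ is an open neighborhood of $(-1,1)$ inside the unit disc. For small $\beta$ it is a thin lens with cusps at $\pm1$.

**Definition.** We write $\sigma\in\mathcal A_\beta$ if $\sigma$ extends holomorphically from $(-1,1)$ to $\Omega_\beta$ and, for some $C$,
$$
|\sigma(z)|\le C\,(1-|\mathrm{Re}\,z|)^{-C}\qquad\text{on }\Omega_\beta.\tag{4}
$$
The *exponent of $\sigma$* is $\beta(\sigma)=\sup\{\beta\in(0,1):\sigma\in\mathcal A_\beta\}$, with $\sup\emptyset=0$.

## 3 Main Results

We observe $Y_i=f(X_i)+\xi_i$ for $1\le i\le n$. The inputs $X_i\sim\tau_{d-1}$ and the noises $\xi_i\sim\mathcal N(0,\varsigma^2)$ are all independent, and $\varsigma>0$ is fixed. For $\epsilon\in(0,1)$, the sample complexity is
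$$
n(\epsilon,d)=\min\Big\{n\ge1:\ \text{some estimator satisfies }\sup_{\|f\|_{\mathcal H_d}\le1}\mathbb E\|\hat f_n-f\|_\infty\le\epsilon\Big\}.
$$

### 3.1 Polynomial Learnability

**Theorem 1 (Characterization).** *The following are equivalent.*

*(a) There is a $C$ such that $n(\epsilon,d)\le C(d/\epsilon)^C$ for all $d\ge2$ and $\epsilon\in(0,1)$.*

*(b) There is a $C$ such that $n(\epsilon,d)\le C\epsilon^{-C}$ for all $d\ge2$ and $\epsilon\in(0,1)$.*

*(c) The function $\sigma$ is real analytic on $(-1,1)$, and there is an $A\ge1$ such that*
$$
|\sigma^{(m)}(t)|\le m!\,\Big(\frac{A}{1-|t|}\Big)^{Am}\qquad(m\ge1,\ |t|<1).
$$

*(d) $\beta(\sigma)>0$.*

The equivalence of (a) and (b) reflects the normalization in (1). For an analytic activation, the nonconstant part of $K_d$ has trace $O(1/d)$, so only dimensions $d=O(\epsilon^{-2})$ matter.

**Examples.** One interior point of non-analyticity rules out polynomial learning. This applies to ELU and softsign, and also to the infinitely differentiable function $e^{-1/t^2}$. Every function analytic on the closed interval is learnable, however close its complex singularities are. The endpoints tolerate much more: $\sqrt{1-t^2}$ and even $\sin\frac1{1-t}$ satisfy (c). Some endpoint condition is needed, since $\sin(e^{1/(1-t)})$ is bounded and analytic on $(-1,1)$ but violates (c) for $m=1$.

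### 3.2 Optimal Exponents

**Theorem 2 (Spectrum and widths).** *Consider the bounds*
$$
\mu_{m,d}\le Cd^Cm^{-1-\beta},\qquad \Lambda_d(m)\le Cd^Cm^{-\beta},\qquad W_d(m)\le Cd^Cm^{-\beta}.
$$
*If $0<\beta<\beta(\sigma)$, each of them holds, with some $C$, for all $m\ge1$ and all sufficiently large $d$. If $\beta>\beta(\sigma)$, none of them does.*

Let $p(\sigma)$ be the infimum of those $p$ for which there are $C,d_0$ with $n(\epsilon,d)\le Cd^C\epsilon^{-p}$ for all $d\ge d_0$ and $\epsilon\in(0,1)$. Define $p_0(\sigma)$ in the same way with the bound $C\epsilon^{-p}$.

**Theorem 3 (Sample complexity).** *If $\beta(\sigma)=0$, then $p(\sigma)=p_0(\sigma)=\infty$. Otherwise, with $k_0=\min\{k\ge1:\sigma^{(k)}(0)\ne0\}$,*
$$
p(\sigma)=2+\frac2{\beta(\sigma)},\qquad p_0(\sigma)=\max\Big\{2+\frac2{\beta(\sigma)},\ 4+\frac2{k_0}\Big\}.
$$

In particular, no non-polynomial activation has $p(\sigma)<4$.

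**Examples.** The next result computes the exponent for the usual smooth activations.

**Proposition 4.** *If $\sigma$ is entire, then $\beta(\sigma)=1$. If $\sigma$ is holomorphic in the strip $|\mathrm{Im}\,z|<b$ and has a singularity at $ib$, then*
$$
\beta(\sigma)=\omega(ib)=\inf_{\theta>0}\frac2{H(\theta)}\int_0^\theta\operatorname{arcsinh}\frac b{a(s)}\,ds .
$$
*This number equals $1$ if and only if $b\ge1$. For $b\le1$ we have $b\le\omega(ib)\le c_*b$, and $\omega(ib)/b\to c_*$ as $b\to0$, where*
$$
c_*=\min_{\theta>0}\frac{2\sqrt{\theta(1+\theta)}}{H(\theta)}\approx1.778 .
$$

For $\sigma(t)=\sigma_0(rt)$ with a fixed scale $r>0$, this gives the following table. In every row $k_0=1$, so $p_0(\sigma)=\max\{p(\sigma),6\}$.

| $\sigma_0$ | $\beta(\sigma)$ | $p(\sigma)=4$ exactly when | $p(\sigma)$ as $r\to\infty$ |
|---|---|---|---|
| GELU, erf, sine | $1$ | always | $4$ |
| sigmoid, softplus, SiLU | $\omega(i\pi/r)$ | $r\le\pi$ | $(1+o(1))\,2r/(\pi c_*)$ |
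| tanh | $\omega(i\pi/(2r))$ | $r\le\pi/2$ | $(1+o(1))\,4r/(\pi c_*)$ |
| arctan | $\omega(i/r)$ | $r\le1$ | $(1+o(1))\,2r/c_*$ |

Thus GELU and SiLU, whose graphs are very similar, have different exponents at large scales.

**Comparison with [CLW23a] and [WL22].** For sigmoid, softplus, SiLU and GELU at scale $r=1$, the error bound $d^{1/4}n^{-1/8}$ of [CLW23a] corresponds to $d^2\epsilon^{-8}$ samples. The optimal exponents are $p=4$ and $p_0=6$. For the arctangent at a large scale $r$, the width exponent $r^{-2}$ of [WL22] is replaced by the exact value $\omega(i/r)=(c_*+o(1))/r$. The networks in [WL22] also have biases, which do not change this exponent (Appendix E).

## 4 Proof Sketch

The argument has three parts.

- The sample complexity is bounded on both sides through the Legendre expansion of $\sigma$.
- The domains $\Omega_\beta$ are compared with polynomial cusps, which identifies conditions (c) and (d).
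- Decay of the Legendre expansion, uniformly in $k$ and $d$, is shown to be equivalent to holomorphic extension to $\Omega_\beta$.

**Relating learning to polynomial approximation.** This step uses a standard projection estimator and Fano's inequality. It is a degree-by-degree form of the spectral bounds in [CLW23a].

**Proposition 5.** *(1) If $d\ge2$, $k\ge0$ and $E_{k,d}\le\epsilon/2$, then $n(\epsilon,d)\le C(1+kd)M(d,k)\,\epsilon^{-2}$.*

*(2) If $d$ exceeds an absolute constant, $k\ge1$ and $\epsilon\le\sqrt{\alpha_{k,d}}/16$, then $n(\epsilon,d)\ge c\,d\,N(d,k)/\alpha_{k,d}$.*

Appendix A contains the proof.

**Relating the domains to derivative bounds.**

**Proposition 6.** *Fix $0<\beta<1$.*

*(1) The set $\Omega_\beta$ is open, lies in the open unit disc, and contains $\{t+iy:|t|<1,\ |y|\le c(1-|t|)^{2/\beta}\}$.*

*(2) For every $z=t+iy\in\Omega_\beta$ there is a $\theta$ with $G_\theta(z)<\beta H(\theta)$ and $\theta+1/\theta\le C(1-|t|)^{-C}$.*

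*(3) If $\beta$ is smaller than an absolute constant, then every $t+iy\in\Omega_\beta$ satisfies $|y|<\beta$. If also $|t|\ge1/2$, then $|y|<4\beta(1-t^2)^{1/(4\beta)}$.*

Appendix B contains the proof.

**Relating polynomial approximation to holomorphic extension.** Bernstein's theorem matches a geometric rate of approximation with holomorphy in an ellipse. Here the rate is a power of $N(d,k)$, required in all dimensions at once, and $\Omega_\beta$ takes the place of the ellipse.

**Proposition 7.** *Fix $0<\beta<1$ and consider the estimate*
$$
E_{k,d}^2\le C(k+d)^C\,N(d,k)^{-\beta}\qquad(k\ge0,\ d\ge4).\tag{5}
$$
*(1) If $\sigma\in\mathcal A_\beta$, then (5) holds. Its constant depends only on $\beta$, $\|\sigma\|_\infty$ and the constant in (4).*

*(2) If (5) holds, then $\sigma\in\mathcal A_{\beta'}$ for every $0<\beta'<\beta$.*

For (1), we cut $\sigma$ off along a level curve of $G_{k/(d-3)}$ and correct the result to a polynomial. For (2), we follow the best approximants along each ray $k\approx\theta d$. They converge on a sublevel set of $G_\theta$, and the limits for different rays fit together. This explains why analyticity is necessary: along a ray, any negative power of $N(d,k)$ is exponentially small in the degree. Appendix C contains the proof.

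Appendix D derives Theorems 1–3 from these propositions, and Appendix E proves Proposition 4.

## 5 Conclusion

For the kernels (1), the boundary between polynomial and superpolynomial $L^\infty$ learning is a quantitative form of analyticity. On the polynomial side, one explicit function on the complex plane converts the singularities of the activation into the optimal exponents for eigenvalues, widths and sample complexity. We have not determined when the limiting exponents are themselves attained. Our upper bounds use a projection estimator, and we have not examined whether kernel ridge regression achieves the same exponents.

## References

[AH12] K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction.* Springer, 2012.

[BB21] A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.

[BLM13] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

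[CLW23a] H. Chen, J. Long and L. Wu. The $L^\infty$ learnability of reproducing kernel Hilbert spaces. arXiv:2306.02833.

[CLW23b] H. Chen, J. Long and L. Wu. A duality framework for analyzing random feature and two-layer neural networks. *Annals of Statistics*; arXiv:2305.05642.

[Hör90] L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.

[HS25] D. Holzmüller and M. Schölpple. Beyond ReLU: how activations affect neural kernels and random wide networks. arXiv:2506.22429.

[KVA99] A. Kuijlaars and W. Van Assche. The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients. *J. Approx. Theory* 99, 1999.

[KWW08] F. Kuo, G. Wasilkowski and H. Woźniakowski. Multivariate $L_\infty$ approximation in the worst case setting over reproducing kernel Hilbert spaces. *J. Approx. Theory* 152, 2008.

[Lev06] N. Levenberg. Approximation in $\mathbb C^N$. *Surveys in Approximation Theory* 2, 2006.

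[LMX26] J. Li, T. Mao and J. Xu. Sharp approximation on the sphere by linearized shallow networks with analytic activations. arXiv:2609.26276.

[LSS14] R. Livni, S. Shalev-Shwartz and O. Shamir. On the computational efficiency of training neural networks. NeurIPS, 2014.

[MS85] H. Mhaskar and E. Saff. Where does the sup norm of a weighted polynomial live? *Constr. Approx.* 1, 1985.

[Sno24] B. Snorrason. *Restricted and Weighted Polynomial Approximations.* PhD thesis, University of Iceland, 2024.

[SSS11] S. Shalev-Shwartz, O. Shamir and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.* 40, 2011.

[ST97] E. Saff and V. Totik. *Logarithmic Potentials with External Fields.* Springer, 1997.

[WL22] L. Wu and J. Long. A spectral-based analysis of the separation between two-layer neural networks and linear methods. *J. Mach. Learn. Res.* 23, 2022.

## Appendix A: Proof of Proposition 5

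**Part I: The upper bound.** Let $\|f\|_{\mathcal H_d}\le1$, let $f_j$ be its harmonic component of degree $j$, and put $\Pi_kf=\sum_{j\le k}f_j$. The addition theorem gives
$$
\|f_j\|_\infty\le\sqrt{N(d,j)}\,\|f_j\|_{\tau_{d-1}}=\sqrt{\alpha_{j,d}}\,\|f_j\|_{\mathcal H_d}.
$$
By Cauchy–Schwarz, $\|f\|_\infty\le\|\sigma\|_\infty$ and $\|f-\Pi_kf\|_\infty\le E_{k,d}$.

Write $M=M(d,k)$ and $Z=\sum_{j\le k}N(d,j)P_{j,d}$, and consider
$$
\hat f_n(x)=\frac1n\sum_{i=1}^nY_i\,Z(X_i^\top x).
$$
Its mean is $\Pi_kf$. Since $|Z|\le M$ and $\|Z\|_{w_d}^2=M$, we have $\mathbb E|Y_iZ(X_i^\top x)|^m\le m!\,C^mM^{m-1}$ for all $m\ge2$.

On each great circle, $\Delta=\hat f_n-\Pi_kf$ is a trigonometric polynomial of degree at most $k$. Hence $\Delta$ is $k\|\Delta\|_\infty$-Lipschitz for the geodesic distance. It follows that $\|\Delta\|_\infty\le2\max_{\mathcal X}|\Delta|$, where $\mathcal X$ is a $1/(2k)$-net, or a single point if $k=0$. We can choose the net with $\ell:=\log(2|\mathcal X|)\le C(1+kd)$.

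Bernstein's moment inequality and the associated maximal inequality [BLM13, Theorem 2.10 and Corollary 2.6] give
$$
\mathbb E\|\Delta\|_\infty\le C\big(\sqrt{M\ell/n}+M\ell/n\big).
$$
This is at most $\epsilon/2$ once $n\ge CM\ell\epsilon^{-2}$. ∎

**Part II: The lower bound.** For large $d$, a random choice gives a set $\mathcal V\subset\mathbb S^{d-1}$ of at least $e^{cd}$ points with $|v^\top v'|\le1/2$ for $v\ne v'$. By (2), for $k\ge1$, $|t|\le1/2$ and $d\ge5$,
$$
|P_{k,d}(t)|\le\int\big|t+is\sqrt{1-t^2}\big|\,dw_{d-1}(s)\le\Big(t^2+\frac1{d-1}\Big)^{1/2}\le\frac34 .
$$
The functions $f_v=\sqrt{\alpha_{k,d}}\,P_{k,d}(v^\top\cdot)$, $v\in\mathcal V$, are therefore $\sqrt{\alpha_{k,d}}/4$-separated in $L^\infty$. They satisfy $\|f_v\|^2_{\tau_{d-1}}=\lambda_{k,d}$, so $\|f_v\|_{\mathcal H_d}=1$.

By Markov's inequality, an estimator with risk at most $\sqrt{\alpha_{k,d}}/16$ identifies $v$ with probability at least $1/2$. The Kullback–Leibler divergence of the sample under $f_v$ from the sample under $f=0$ is $n\lambda_{k,d}/(2\varsigma^2)$. This bounds the mutual information between the sample and a uniformly chosen $v$. Fano's inequality yields
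$$
\tfrac12\log|\mathcal V|\le\frac{n\lambda_{k,d}}{2\varsigma^2}+\log2 ,
$$
which proves the claim. ∎

## Appendix B: Proof of Proposition 6

**Lemma 8.** *Let $\theta>0$ and $a=a(\theta)$.*

*(i) $G_\theta$ is continuous and subharmonic on $\mathbb C$, and harmonic off $[-a,a]$. The value $G_\theta(t+iy)$ depends only on $|t|$ and $|y|$ and is nondecreasing in each. On $|z|\ge1$, we have $G_\theta(z)\ge H(\theta)$, and $G_\theta(z)-2\theta\log|z|$ is bounded.*

*(ii) For real $|t|<1$, $G_\theta(t)\le-\frac12\log(1-t^2)$, with equality if $|t|\le a$.*

*(iii) $G_\theta$ is Lipschitz on $\mathbb C$ with constant $(1+2\theta)^2$.*

*(iv) For $z=t+iy$ with $0<|z|\le1$,*
$$
G_\theta(z)\ge|y|\max\{\theta,H(\theta)\},\qquad G_\theta(z)\ge H(\theta)-2\theta\log(2/|z|).
$$

*Proof.* (i) The function $g$ is continuous, subharmonic, and harmonic off $[-1,1]$. It satisfies $\log|z|\le g(z)\le\log(1+2|z|)$. The function $|z-1|+|z+1|$ is even and convex in each of $t$ and $y$, and it is at least $2|z|$. This gives the monotonicity of $g$ and the bound $g(z)\ge g(|z|)$. Since $a(s)$ is increasing and $\log a(s)$ is integrable at $0$, the claims follow by integration.

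(ii) Let $0<t<1$. Then $g(t/a(s))=\int_{a(s)}^t(\rho^2-a(s)^2)^{-1/2}d\rho$ if $a(s)<t$, and $g(t/a(s))=0$ otherwise. Substituting $u=1+2s$ and exchanging the integrals gives
$$
2\int_0^\infty g\Big(\frac t{a(s)}\Big)ds=\int_0^t\int_1^{(1-\rho^2)^{-1/2}}\frac{u\,du}{\sqrt{1-(1-\rho^2)u^2}}\,d\rho=\int_0^t\frac{\rho\,d\rho}{1-\rho^2}=-\frac12\log(1-t^2).
$$
The range $s>\theta$ contributes a nonnegative amount, which is zero when $t\le a$.

(iii) For $z\notin[-a,a]$ and $1\le u\le U:=1+2\theta$, let $R(u)=u\sqrt{z^2-1+u^{-2}}$, where the square root behaves like $z$ at infinity. Then $R(1)=z$ and $R'(u)=u(z^2-1)/R(u)$. Hence
$$
|\nabla G_\theta(z)|=\Big|\int_1^U\frac{u\,du}{R(u)}\Big|=\Big|\frac{R(U)-z}{z^2-1}\Big|=\frac{U^2-1}{|R(U)+z|},
$$
with the values at $z=\pm1$ obtained by continuity. The quotient $R(U)/z=U\sqrt{1-a^2/z^2}$ has positive real part, so
$$
|R(U)+z|^2\ge U^2|z^2-a^2|+|z|^2\ge a^2 .
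$$
Thus $|\nabla G_\theta|\le(U^2-1)/a=U^2a\le U^2$ off the segment. Continuity extends the Lipschitz bound to $\mathbb C$.

(iv) By monotonicity and the concavity of $\operatorname{arcsinh}$ on $[0,\infty)$,
$$
g\Big(\frac z{a(s)}\Big)\ge\operatorname{arcsinh}\frac{|y|}{a(s)}\ge|y|\operatorname{arcsinh}\frac1{a(s)}\ge|y|\max\Big\{\frac12,\ g\Big(\frac1{a(s)}\Big)\Big\}.
$$
Also $g(z/a(s))\ge\log(|z|/a(s))\ge g(1/a(s))-\log(2/|z|)$. Integrating these two bounds finishes the proof. ∎

**Proof of parts (1) and (2).** The set $\Omega_\beta$ is the union of the open sets $\{G_\theta<\beta H(\theta)\}$, and these lie in the open unit disc by Lemma 8(i).

For $|t|<1$, put $\delta=1-|t|$ and $\theta_t=(e^2/\delta)^{1/\beta}\ge1$. If $|y|\le(3\theta_t)^{-2}$, then Lemma 8(ii), (iii) and (3) give
$$
G_{\theta_t}(t+iy)\le\tfrac12\log(1/\delta)+1<\beta\log\theta_t\le\beta H(\theta_t).
$$
This proves (1), and it proves (2) for these points.

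Now let $z\in\Omega_\beta$ with $|y|>(3\theta_t)^{-2}$, and take any $\theta$ with $G_\theta(z)<\beta H(\theta)$. Lemma 8(iv) and (3) give
$$
|y|\theta\le2\sqrt\theta,\qquad(1-\beta)\,\theta\log(1/\theta)\le2\theta\log(2/|y|).
$$
Thus $\theta\le4/y^2$ and $1/\theta\le(2/|y|)^{2/(1-\beta)}$. Both bounds are at most $C\delta^{-C}$.

**Proof of part (3).** Let
$$
\beta_0=\min\Big\{\frac12,\ \inf_{0<\theta\le1}\frac{G_\theta(1/2)}{H(\theta)}\Big\}.
$$
The quotient is positive and continuous in $\theta$, and by Lemma 8(iv) its lower limit at $0$ is at least $1$. So $\beta_0>0$.

Suppose that $\beta\le\beta_0$ and $G_\theta(z)<\beta H(\theta)$. Lemma 8(iv) and (3) give $|y|<\beta$ and $y^2\theta<4\beta^2$. Hence $y^2(1+\theta)<5\beta^2$.

Suppose also that $|t|\ge1/2$. Then $\theta>1$ by the choice of $\beta_0$. Moreover $|t|\le a(\theta)$, since otherwise
$$
G_\theta(z)\ge G_\theta(a(\theta))=\log(1+2\theta)\ge H(\theta)/2 .
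$$
Lemma 8(i), (ii) and (3) now give $-\frac12\log(1-t^2)<\beta\log(e(1+\theta))$. Therefore $y^2<5e\beta^2(1-t^2)^{1/(2\beta)}$, and $5e<16$. ∎

## Appendix C: Proof of Proposition 7

### C.1 From Holomorphy to Approximation

We use the following case of Hörmander's theorem [Hör90, Theorem 4.4.2]. If $\varphi$ is subharmonic on $\mathbb C$ and $\int|\gamma|^2e^{-\varphi}<\infty$, then there is a $u\in L^2_{\rm loc}$ with $\partial u/\partial\bar z=\gamma$ and
$$
\int_{\mathbb C}|u|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int_{\mathbb C}|\gamma|^2e^{-\varphi}.\tag{6}
$$
The integrals are with respect to area.

The case $k=0$ of (5) is trivial. For $k\ge1$, put
$$
\nu=d-3,\qquad\varphi=\nu G_{k/\nu},\qquad h=\varphi(\pm1)=\nu H(k/\nu),\qquad T=(\nu+2k)^2 .
$$
By Lemma 8, $\varphi$ is subharmonic and $T$-Lipschitz.

**Step I: Cutting off.** Let $\chi=\min\{1,(\beta h-1-\varphi)_+\}$. This function is $T$-Lipschitz and equals $1$ where $\varphi\le\beta h-2$. It is supported in the compact set $\{\varphi\le\beta h-1\}\subset\Omega_\beta$.

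A point $z$ of this set satisfies $|z|<1$ and $|z\pm1|\ge1/T$. Since $|z\pm1|^2\le2(1\pm\mathrm{Re}\,z)$ in the unit disc, we get $1-|\mathrm{Re}\,z|\ge1/(2T^2)$. By (4), $|\sigma|\le CT^C$ there.

Extend $F=\chi\sigma$ by zero to a Lipschitz function on $\mathbb C$, and let $\gamma=\partial F/\partial\bar z=\sigma\,\partial\chi/\partial\bar z$. Both $\gamma$ and $1-\chi$ vanish where $\varphi<\beta h-2$. Hence, with $Q=CT^Ce^{-\beta h}$,
$$
|\gamma|^2e^{-\varphi}\le Q\ \text{ a.e. on }\mathbb C,\qquad|\sigma-F|^2e^{-\varphi}\le Q\ \text{ on }(-1,1).\tag{7}
$$

**Step II: Correcting to a polynomial.** Since $\gamma$ vanishes outside the unit disc, the right side of (6) is at most $\pi Q$. Let $u$ be the solution given by the theorem. By Weyl's lemma, $q=F-u$ is entire after a modification on a null set.

For $|z|\ge1$ we have $q=-u$, and $\varphi-2k\log|z|$ is bounded there. So
$$
\int_{|z|>1}|q|^2|z|^{-2k-4}<\infty .
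$$
Parseval's identity on circles shows that $q$ is a polynomial of degree at most $k$.

**Step III: Bounding the error.** The function $u=F-q$ is locally Lipschitz. Fix $t\in(-1,1)$, and let $B$ be the disc with center $t$ and radius $1/T$. Averaging the Cauchy–Pompeiu formula over the concentric discs in $B$ gives
$$
|u(t)|\le\frac1{|B|}\int_B|u|+\frac2T\operatorname*{ess\,sup}_B|\gamma| .
$$
On $B$ we have $|\varphi-\varphi(t)|\le1$ and $|z|\le2$. Cauchy–Schwarz, (6) and (7) therefore give $|u(t)|^2e^{-\varphi(t)}\le CT^2Q$.

By Lemma 8(ii), $(1-t^2)^{\nu/2}\le e^{-\varphi(t)}$. Writing $\sigma-q=(\sigma-F)+u$, we obtain
$$
|\sigma(t)-q(t)|^2(1-t^2)^{\nu/2}\le CT^Ce^{-\beta h}\qquad(|t|<1).
$$
Replace the coefficients of $q$ by their real parts and integrate. Together with $c_d\le\sqrt d$ and (N1), this gives (5), with the stated dependence of the constant. ∎

### C.2 From Approximation to Holomorphy

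Write $\Theta=\theta+1/\theta$. We need a weighted Bernstein–Walsh inequality with explicit dependence on $\theta$.

**Lemma 9.** *If $\nu\ge1$ and $q$ is a polynomial of degree at most $\theta\nu$, then for all $z\in\mathbb C$,*
$$
|q(z)|^2\le C\nu\,\Theta^2\,e^{\nu G_\theta(z)}\int_{-1}^1|q(t)|^2(1-t^2)^{\nu/2}dt .
$$

*Proof.* Assume $q\ne0$. Put $\varphi=\nu G_\theta$, $T=\nu(1+2\theta)^2$ and $a=a(\theta)$. Let $S=\max_{[-a,a]}|q|^2e^{-\varphi}$, attained at $t_0$. The function $2\log|q|-\varphi$ is subharmonic off $[-a,a]$ and bounded above near infinity. The maximum principle gives $|q|^2\le Se^{\varphi}$ on $\mathbb C$.

In particular, $|q(z)|\le\sqrt e\,|q(t_0)|$ for $|z-t_0|\le1/T$. The Schwarz lemma, applied to $q-q(t_0)$, gives $|q(z)|\ge|q(t_0)|/2$ for $|z-t_0|\le1/(6T)$. Hence $|q|^2e^{-\varphi}\ge S/(4e)$ on a subinterval of $[-a,a]$ of length $\min\{a,1/(6T)\}$. On that interval $e^{-\varphi}=(1-t^2)^{\nu/2}$, so
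$$
S\le4e\,(6T+1/a)\int_{-1}^1|q(t)|^2(1-t^2)^{\nu/2}dt .
$$
Finally, $1/a\le\sqrt{1+1/\theta}$, so $6T+1/a\le C\nu\Theta^2$. ∎

Assume (5) and fix $0<\beta'<\beta$. No constant below depends on $\theta$ or $\nu$.

**Step I: Convergence along one ray.** Let $\theta>0$. For each integer $\nu\ge1$, let $q_\nu$ be the best approximation to $\sigma$ in $L^2(w_{\nu+3})$ of degree at most $k_\nu=\lfloor\theta\nu\rfloor$. Put $q_0=0$ and
$$
I_\nu=\int_{-1}^1|\sigma-q_\nu|^2(1-t^2)^{\nu/2}dt .
$$
The function $H$ is increasing and subadditive, so for $\nu\ge1$,
$$
\nu H(k_\nu/\nu)\ge\nu H(\theta)-\nu H(1/\nu)\ge\nu H(\theta)-1-\log(1+\nu).
$$
Also $e^{H(\theta)}\le e(1+\theta)$. With (5), (N1) and $c_d\ge1/2$, these bounds give
$$
I_{\nu-1}+I_\nu\le C(\nu\Theta)^Ce^{-\beta\nu H(\theta)}\qquad(\nu\ge1).\tag{8}
$$

The polynomial $q_\nu-q_{\nu-1}$ has degree at most $\theta\nu$. Its squared norm for the weight $(1-t^2)^{\nu/2}$ is at most $2(I_{\nu-1}+I_\nu)$. On $D_\theta=\{G_\theta<\beta'H(\theta)\}$, Lemma 9 therefore gives
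$$
|q_\nu-q_{\nu-1}|^2\le C(\nu\Theta)^Ce^{-(\beta-\beta')\nu H(\theta)} .
$$
By (3), $H(\theta)\ge\theta/(1+\theta)\ge1/(2\Theta)$. Taking square roots and summing over $\nu$, we find that $q_\nu$ converges uniformly on $D_\theta$ to a holomorphic function $\sigma_\theta$ with
$$
|\sigma_\theta|\le C\Theta^C .\tag{9}
$$

**Step II: Identifying the limit.** The set $J_\theta=D_\theta\cap[-a(\theta),a(\theta)]$ is an interval with $0$ in its interior. On it, $(1-t^2)^{\nu/2}=e^{-\nu G_\theta(t)}\ge e^{-\beta'\nu H(\theta)}$. By (8), $q_\nu\to\sigma$ in $L^2(J_\theta)$. So $\sigma_\theta=\sigma$ almost everywhere on $J_\theta$.

**Step III: Gluing the rays.** By Lemma 8(i), each $D_\theta$ is star-shaped about $0$. Thus $D_\theta\cap D_{\theta'}$ is connected, and Step II and the identity theorem give $\sigma_\theta=\sigma_{\theta'}$ on it. These functions define one holomorphic function on $\bigcup_\theta D_\theta=\Omega_{\beta'}$.

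Every compact subinterval of $(-1,1)$ lies in $J_\theta$ for large $\theta$, so this function extends $\sigma$. Finally, (9) and Proposition 6(2) give the growth bound (4). ∎

## Appendix D: Proofs of Theorems 1, 2 and 3

We begin with the behavior at a fixed degree.

**Lemma 10.** *Suppose that $\sigma$ is analytic on $(-1,1)$, and fix $k\ge1$. Then $E_{k-1,d}\le Cd^{-\max\{k,k_0\}/2}$. Moreover, as $d\to\infty$,*
$$
d^{-k}N(d,k)\to\frac1{k!},\qquad d^k\alpha_{k,d}\to\frac{\sigma^{(k)}(0)^2}{k!}.
$$

*Proof.* For fixed $j$, we have $\int t^{2j}dw_d\le Cd^{-j}$. Since $\sigma$ is bounded, it differs from its Taylor polynomial of degree $k-1$ at $0$ by at most $C|t|^{\max\{k,k_0\}}$ on the whole interval. This proves the first claim.

By (2), $d^{-k}N(d,k)\to1/k!$, and the leading coefficient of $P_{k,d}$ tends to $1$. The inner product $\langle t^k,p_{k,d}\rangle_{w_d}$ is the reciprocal of the leading coefficient of $p_{k,d}$, so it equals $(\sqrt{k!}+o(1))d^{-k/2}$. Now expand $\sigma$ to order $k$. The terms of lower degree are orthogonal to $p_{k,d}$, and the remainder has norm $O(d^{-(k+1)/2})$. ∎

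**Lemma 11.** *(1) Let $\beta>0$. If $\alpha_{k,d}\le Cd^CN(d,k)^{-\beta}$ for all $k\ge1$ and all large $d$, then $\beta\le\beta(\sigma)$.*

*(2) If $0<\beta<\beta(\sigma)$ and $\eta>0$, then there is an $L$ such that for all $k,d\ge L$,*
$$
E_{k-1,d}^2\le CM(d,k)^{-\beta},\qquad1+kd\le M(d,k)^\eta .
$$

*Proof.* (1) Let $0<\beta'<\min\{\beta,1\}$. By (N2), there is an $L$ such that the hypothesis holds for $d\ge L$ and $N(d,j)^{-(\beta-\beta')}\le j^{-2}$ for $j,d\ge L$. Since $N(d,j)$ increases with $j$, summation gives $E_{k,d}^2\le Cd^CN(d,k)^{-\beta'}$ for $k,d\ge L$.

If $\min\{k,d\}\le L$, then (5) with exponent $\beta'$ follows from (N3) and $E_{k,d}\le\|\sigma\|_\infty$. Proposition 7(2) now shows that $\beta(\sigma)\ge\min\{\beta,1\}$.

It remains to prove $\beta\le1$. We now know that $\sigma$ is analytic on $(-1,1)$. Since it is not a polynomial, $\sigma^{(k)}(0)\ne0$ for infinitely many $k$. For each such $k$, let $d\to\infty$ in the hypothesis. Lemma 10 gives $k(\beta-1)\le C$, where $C$ is the exponent of $d$ in the hypothesis. Hence $\beta\le1$.

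(2) Apply Proposition 7(1) with an exponent strictly between $\beta$ and $\beta(\sigma)$. Then use (N1) and (N2) to absorb the powers of $k+d$. ∎

**Proof of Theorem 2.** We have $m\mu_{2m,d}\le\Lambda_d(m)\le W_d(m)$ and $\mu_{1,d}\le\|\sigma\|_\infty^2$. So the third bound implies the second, and the second implies the first.

The eigenvalue $\lambda_{k,d}$ occurs at least $N(d,k)$ times, so $\lambda_{k,d}\le\mu_{N(d,k),d}$. The first bound therefore implies the hypothesis of Lemma 11(1), and hence $\beta\le\beta(\sigma)$.

Conversely, let $0<\beta<\beta(\sigma)$, take $L$ from Lemma 11(2) with $\eta=1$, and let $d\ge L$. Given $m$, choose $k\ge1$ with $M(d,k-1)\le m<M(d,k)$. Approximating each neuron by spherical polynomials of degree at most $k-1$ gives $W_d(m)\le E_{k-1,d}^2$. If $k\ge L$, this is at most $Cm^{-\beta}$. If $k<L$, then $m\le(2d)^L$, and the bound $W_d(m)\le\|\sigma\|_\infty^2$ suffices. ∎

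**Proof of Theorem 3.** *Lower bounds.* Suppose that $n(\epsilon,d)\le Cd^C\epsilon^{-p}$ for all large $d$. The bound persists when $p$ is increased, so it is enough to treat $p>2$. For $k\ge1$ with $\alpha_{k,d}>0$, apply Proposition 5(2) with $\epsilon=c\sqrt{\alpha_{k,d}}$. This gives
$$
N(d,k)/\alpha_{k,d}\le Cd^C\alpha_{k,d}^{-p/2},\qquad\text{and so}\qquad\alpha_{k,d}\le Cd^CN(d,k)^{-2/(p-2)} .
$$
By Lemma 11(1), $\beta(\sigma)\ge2/(p-2)$. Thus $p_0(\sigma)\ge p(\sigma)\ge2+2/\beta(\sigma)$, and both exponents are infinite if $\beta(\sigma)=0$.

If $\beta(\sigma)>0$, make the same choice of $\epsilon$ with $k=k_0$, and let $d\to\infty$. By Lemma 10, $\epsilon$ is of order $d^{-k_0/2}$. Proposition 5(2) gives
$$
n(\epsilon,d)\ge c\,d^{2k_0+1}\ge c\,\epsilon^{-4-2/k_0}.
$$
Hence $p_0(\sigma)\ge4+2/k_0$.

*Upper bounds.* Fix $0<\beta<\beta(\sigma)$ and $\eta>0$, take $L$ from Lemma 11(2), and let $d\ge L$. Apply Proposition 5(1) with the least $k$ such that $E_{k,d}\le\epsilon/2$. There are three cases.

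- If $k=0$, then $n(\epsilon,d)\le C\epsilon^{-2}$.
- If $k\ge L$, then $\epsilon^2/4<E_{k-1,d}^2\le CM(d,k)^{-\beta}$. Hence $n(\epsilon,d)\le C\epsilon^{-2-2(1+\eta)/\beta}$.
- If $1\le k<L$, then $n(\epsilon,d)\le Cd^{k+1}\epsilon^{-2}\le Cd^L\epsilon^{-2}$, which suffices for $p(\sigma)$. For $p_0(\sigma)$, put $k'=\max\{k,k_0\}$. Lemma 10 gives $\epsilon/2<Cd^{-k'/2}$, so
$$
n(\epsilon,d)\le C\epsilon^{-2-2(k+1)/k'}\le C\epsilon^{-4-2/k_0}.
$$

Letting $\eta\to0$ and $\beta\to\beta(\sigma)$ gives both formulas. ∎

**Proof of Theorem 1.** Clearly (b) implies (a), and (a) implies (d) by Theorem 3.

*(d) implies (c).* Let $\sigma\in\mathcal A_\beta$. By Proposition 6(1), for small $c$ the closed disc with center $t$ and radius $c(1-|t|)^{2/\beta}$ lies in $\Omega_\beta$. By (4), $|\sigma|\le C(1-|t|)^{-C}$ on it. Cauchy's estimates give (c).

*(c) implies (d).* The Taylor series of $\sigma$ at $t$ converges on the disc of radius $\rho(t)=\frac12((1-|t|)/A)^A$, and its sum is bounded there by $\|\sigma\|_\infty+1$. Two such discs that meet share a real interval, so these sums define a bounded holomorphic function on the union of the discs. By Proposition 6(3), this union contains $\Omega_\beta$ for small $\beta$. Indeed, it suffices that $\beta\le\rho(1/2)$, $1/(4\beta)\ge A$ and $4\beta\,2^A\le\frac12A^{-A}$.

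*(c) and (d) imply (b).* Theorem 3 gives (b) for all $d\ge d_0$. Let $2\le d<d_0$. For $0<\delta\le1$, let $\sigma_\delta$ be the continuous function that equals $\sigma$ on $[-1+\delta,1-\delta]$ and is constant on each remaining interval. By (c), it is $C\delta^{-A}$-Lipschitz. Also $w_d(|t|>1-\delta)\le C\sqrt\delta$. Jackson's theorem gives
$$
E_{k,d}\le C\big(\delta^{1/4}+\delta^{-A}/k\big)\qquad(k\ge1).
$$
Taking $\delta=k^{-1/(2A)}$ yields $E_{k,d}\le Ck^{-c}$. Proposition 5(1) and (N3) then give $n(\epsilon,d)\le C\epsilon^{-C}$. ∎

## Appendix E: Proof of Proposition 4

An entire function is bounded on the unit disc, so it belongs to every $\mathcal A_\beta$. The formula for $\omega(ib)$ follows from $g(iy)=\operatorname{arcsinh}|y|$.

**The threshold $b=1$.** As $a\to0$, we have $\operatorname{arcsinh}(b/a)-g(1/a)\to\log b$. Hence
$$
G_\theta(ib)=H(\theta)+2\theta(\log b+o(1))\qquad(\theta\to0).\tag{10}
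$$
Since $\theta/H(\theta)\to0$, it follows that $\omega(ib)\le1$, with strict inequality if $b<1$. If $b\ge1$, Lemma 8(i) gives $\omega(ib)\ge1$.

**The value of $\beta(\sigma)$.** On $(0,\infty)$, the function $y\mapsto\omega(iy)$ is an infimum of nonnegative concave functions, so it is concave and continuous. If $\beta<\omega(ib)$, choose $0<b'<b$ with $\omega(ib')\ge\beta$. By Lemma 8(i),
$$
\Omega_\beta\subset\{|z|<1,\ |\mathrm{Im}\,z|<b'\}.\tag{11}
$$
The function $\sigma$ is bounded on this set, so $\sigma\in\mathcal A_\beta$.

If $\omega(ib)<\beta<1$, then $\Omega_\beta$ is a neighborhood of the segment $[0,ib]$. A holomorphic extension to $\Omega_\beta$ would continue $\sigma$ along this segment through its singularity. Thus $\beta(\sigma)=\omega(ib)$.

**Small $b$.** Lemma 8(iv) gives $\omega(ib)\ge b$ for $b\le1$. Put $R_b(\theta)=G_\theta(ib)/(bH(\theta))$. We have $\int_0^\theta ds/a(s)=\sqrt{\theta(1+\theta)}$, so by concavity of $\operatorname{arcsinh}$,
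$$
R_b(\theta)\uparrow\frac{2\sqrt{\theta(1+\theta)}}{H(\theta)}\qquad\text{as }b\downarrow0 .
$$
This gives $\omega(ib)\le c_*b$. By Dini's theorem, the convergence is uniform on compact subsets of $(0,\infty)$.

Evaluation at $\theta=1$ shows that $c_*<3$. By (10) and Lemma 8(iv), $R_{1/3}(\theta)$ tends to $3$ as $\theta\to0$ and to infinity as $\theta\to\infty$. Hence, outside one compact set of values of $\theta$, we have $R_b>c_*$ for all $b\le1/3$. It follows that $\omega(ib)/b=\inf_\theta R_b(\theta)\to c_*$. ∎

**Networks with biases.** Let $\sigma_0$ be holomorphic for $|\mathrm{Im}\,z|<b_0$ and singular at $ib_0$. The class in [WL22] is generated by the neurons $\sigma_0(w^\top x+s)$ with $\|w\|+|s|\le r$. For $\beta<\omega(ib_0/r)$, inclusion (11) shows that the functions $z\mapsto\sigma_0(\|w\|z+s)$ are uniformly bounded on $\Omega_\beta$. By Proposition 7(1), the width upper bound in the proof of Theorem 2 holds for all these neurons, with the same polynomial spaces and the same constants. The class also contains the neurons $\sigma_0(rv^\top x)$, to which the lower bound of Theorem 2 applies. Its squared width therefore has optimal exponent exactly $\omega(ib_0/r)$.
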